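# Analyzing the Power of Chain of Thought for Memorization with Real Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

With parameters of fixed precision, chain of thought (CoT) does not reduce the number of parameters that a transformer needs to memorize $N$ sentences in the worst case. The proof counts transformers, so it says nothing about real parameters. In this paper, we ask how many real parameters are needed when the sentences may have any length, and how long a chain must be to reduce this number. For softmax transformers without position encoding, the answer depends on the length $R$ of the run of equal symbols that opens a sentence, and the upper bounds do not involve the total length. First, if $R$ is unrestricted, then $\Theta(N)$ parameters are necessary and sufficient, without CoT and with any chain length fixed in terms of $N$. Second, a beginning-of-sentence symbol changes this. Then $O(\sqrt{N\log N})$ parameters suffice without CoT, and $O(\log N+N\log N/t)$ suffice with $t$ intermediate symbols, at all sentence lengths. Finally, for large $R$, the chain length at which the parameter count falls from $\Theta(N)$ to $O(\log N)$ lies between constant multiples of $(\log R)^{1/4}/N$ and $\log R$.

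## 1 Introduction

Yu, Gao and Zhang (2025) proposed to measure the power of CoT by memorization. They showed that fixed-precision transformers need about $N$ parameters to memorize some datasets of $N$ sentences, with or without CoT. Their lower bound is $\Omega(N\ln T/q)$ for $T$ symbols and $q$ digits of precision, and it vanishes as $q\to\infty$.

They also considered real parameters. In that case the size can be made independent of the sentence length: their Proposition 5.3 gives $O(N)$ parameters without CoT and $O(N^2)$ with CoT. No lower bound accompanies it, and there are reasons to expect much smaller transformers. At a fixed sentence length, about $\sqrt N$ parameters suffice (Kajitsuka and Sato, 2025). Moreover, a chain could read an entire dataset from the digits of one parameter. This leads to the following question.

**Question 1.** How many real parameters are needed to memorize $N$ sentences of arbitrary length, and how long must a chain be before it reduces this number?

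The answer turns on a feature of their model. Without position encoding, all positions in the opening run of a sentence such as $aaa\cdots ab$ have the same hidden state. The run makes the sentence long, but it adds no computation. Every later position adds computation, and this is enough to pay for the information that the position carries. Our contributions are as follows.

**1. A linear number of real parameters is necessary for every bounded chain length.** For all $N$ and $t$, there is a dataset of at most $N$ sentences that requires $\lfloor N/2\rfloor$ parameters when the chain has at most $t$ intermediate symbols. So the $O(N)$ bound of Yu et al. is optimal, and their negative answer about CoT holds at infinite precision for bounded chains. We also give a matching $O(N)$ bound with CoT.

**2. Only the opening run affects the size.** If opening runs have length at most $R$, then
$$O\big(\min\{N,\ \sqrt{N\log N}+\log R\}\big)$$
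parameters suffice without CoT, however long the sentences are. This is optimal up to logarithmic factors among transformers with polylogarithmically many active attention heads. With a beginning-of-sentence symbol we have $R=1$, and then $N$ intermediate symbols reduce the size to $O(\log N)$.

**3. CoT starts to help at a chain length polynomial in $\log R$.** For large $R$, chains of length $c(\log R)^{1/4}/N$ save at most a constant factor. Chains of length about $2\log R$ reduce the size exponentially.

## 2 Related work

**Memorization.** Feedforward networks with $\overline O(\sqrt N)$ parameters memorize $N$ separated points (Vardi et al., 2022). Without separation, a linear number is needed (Sontag, 1997; Siegel, 2023). These lower bounds use real inputs that can be moved arbitrarily close to one another. Our lower bound follows their idea that each close pair costs a parameter, but it applies to discrete sentences and to autoregressive generation. Our upper bound shows that the conclusion fails for sentences with a beginning symbol, although such sentences can also be arbitrarily hard to tell apart.

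For transformers, Kim et al. (2023) and Kajitsuka and Sato (2025) gave bounds of order $\sqrt N$ for separated inputs. Both grow with the sentence length, the latter logarithmically, and neither treats CoT. The VC dimension of transformers with real weights was studied by Yang et al. (2026) and Dooley et al. (2026). It concerns the easiest set of sentences to shatter, whereas we must handle every set.

**Reasoning with CoT.** CoT lets transformers simulate algorithms (Feng et al., 2023; Merrill and Sabharwal, 2024). Joshi et al. (2025) studied how the VC dimension of an autoregressive class grows with the chain length. Qiao et al. (2026) gave limitations of a single transformer on infinitely many inputs. Here the dataset is finite, the weights may depend on it, and no confidence assumption is made.

**Techniques.** We use the buckets and digit extraction of Vardi et al. (2022), and the idea of a real weight as a read-only tape (Siegelmann and Sontag, 1994). Positions can be recovered from a beginning symbol (Kazemnejad et al., 2023), softmax can be linearized by a dominant score (Giannou et al., 2023), and quadratic scores can select a position (Barceló et al., 2024). Our hash isolates one coordinate by pairwise independent, heavy-tailed weights, in the spirit of Valiant and Vazirani (1986) and Andoni et al. (2011). The new point is that a transformer can evaluate such a hash with a size and a collision bound that are both independent of the length. The lower bounds use theorems of Khovanskii (1991) and Karpinski and Macintyre (1997).

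## 3 Prerequisite

Logarithms are to base 2 unless written $\ln$, and $\{u\}$ is the fractional part of $u$. The number $T\ge4$ of symbols is fixed. Constants $c,C$ and those in $O,\Omega,\Theta$ may depend on $T$ only. We assume $N\ge2$.

**Data.** Let $\Gamma=\{\gamma_1,\dots,\gamma_T\}$, and let $\gamma_0$ be a stop symbol. A *language* is a set of pairs $(x,y)$, where the $x$ are distinct sentences over $\Gamma$ and $y\in\Gamma$ is the label.

**Definition 3.1.** The *opening run* of $x$ is its longest constant prefix, and $\mathrm{run}(x)$ is the length of that prefix. The rest of $x$ is its *tail*. A finite language is *admissible* if every sentence has a nonempty tail and the two *spare symbols* $\gamma_{T-1},\gamma_T$ occur in no sentence and no label.

Admissible languages satisfy the conditions of Yu et al. for both kinds of memorization (their Theorem 4.1 and Proposition 4.5). If each sentence starts with a symbol that occurs nowhere else, then $\mathrm{run}(x)=1$.

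**Autoregressive transformer.** We use the model of Yu et al. with arbitrary real parameters and exact arithmetic. Symbols are embedded in $\mathbb R^W$, without position encoding. Each of the $D$ hidden layers maps $X$ to $Y+\mathrm{Relu}(YE_1\oplus b)E_2$, where
$$Y=XW_0+\sum_{i=1}^H\mathrm{softmax}\big(XQ_iK_iX^{\top}+\mathrm{Mask}\big)XV_i .$$
The mask is causal, and $\oplus$ adds $b$ to each row. An affine map of the last row gives $T+1$ scores. The prediction is the symbol of largest score, with ties broken in a fixed order. The number of parameters is
$$TW+(T+1)(W+1)+D\big((3H+3)W^2+W\big).$$
A head is *active* if $V_i\ne0$.

**Transformers with or without CoT.** A no-CoT-transformer answers with its first prediction. A CoT-transformer appends its predictions to the sentence until it predicts $\gamma_0$. The last appended symbol is its answer, and the earlier appended symbols are *intermediate*. A transformer *memorizes* a language if it answers $y$ on $x$ for every pair $(x,y)$ in it.

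**Definition 3.2.** *Budget* $t=0$ means no CoT. Budget $t\ge1$ means CoT with at most $t$ intermediate symbols. Let $P(N,R,t)$ be the least $P$ with the following property: every admissible language with at most $N$ sentences, all satisfying $\mathrm{run}(x)\le R$, is memorized within budget $t$ by a transformer with at most $P$ parameters.

This definition places no bound on the sentence length.

## 4 Memorization expressive ability with real parameters

In this section, we give upper bounds for the two kinds of transformers. Proofs are in Appendices A and B.

### 4.1 Memorization using no-CoT-transformers

**Theorem 4.1.** Let $S$ be an admissible language with at most $N$ sentences and opening runs of length at most $R$. Then $S$ is memorized by a no-CoT-transformer with width $O(1)$, one head per layer, $O(\log N)$ active heads, and depth
$$O\big(\min\{N,\ \sqrt{N\log N}+\log R\}\big).$$
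In particular, this bounds $P(N,R,0)$.

The main step gives the sentences distinct names of $O(\log N)$ bits. Encoding a sentence as one real number does not achieve this, because two codes can be exponentially close in the length. Instead, we use the fact that attention over $m$ tail positions can round numbers of size polynomial in $m$ with a constant number of layers. This is enough to evaluate a hash function on a tail of length $m$. The opening run offers no such positions, so hashing its length costs $\log R$ layers.

### 4.2 Memorization using CoT-transformers

Write
$$G(N,t)=\log N+\frac{N\log N}{t+\sqrt{N\log N}} .$$

**Theorem 4.2.** For every $t\ge1$,
$$P(N,R,t)=O\big(\min\{N,\ G(N,t)+\log R\}\big).$$
If $t\ge2\lceil\log(R+1)\rceil$, then $P(N,R,t)=O(G(N,t))$. The transformers have width $O(1)$ and one head per layer.

A chain replaces layers in two places: it hashes the run length, and it reads the stored labels.

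**Corollary 4.3.** Any admissible language of $N$ sentences with a beginning-of-sentence symbol is memorized with $O(\sqrt{N\log N})$ parameters without CoT. With at most $N$ intermediate symbols, it is memorized with $O(\log N)$ parameters. Neither the size nor the chain length depends on the lengths of the sentences.

## 5 Necessary conditions for memorization with real parameters

In this section, we show that the opening run is a real obstacle. Proofs are in Appendix C.

### 5.1 A general lower bound

**Theorem 5.1.** Suppose that every admissible language with at most $N$ sentences and opening runs of length at most $R$ is memorized within budget $t$ by a transformer with at most $P$ parameters and at most $h\ge1$ active heads. Let $M=\lfloor N/2\rfloor$. Then:

1. $N\le CP^2h^2(t+\log N)^4$.
2. If $P<M$, then
$$\Big(1-\frac PM\Big)\log R\le\log(4M)+CPh^2(t+1)^4 .$$

Part 2 uses only sentences of the form $\gamma_1^n\gamma_2$.

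Part 1 is a standard VC dimension argument, and Part 2 is the main lower bound. When the heads are unrestricted, we may take $h=P$.

### 5.2 $\Theta(N)$ parameters are necessary and sufficient for bounded chains

**Corollary 5.2.** If $\log R\ge CN^4(t+1)^4$, then $P(N,R,t)\ge\lfloor N/2\rfloor$. Consequently, for every $t\ge0$,
$$\sup_R P(N,R,t)=\Theta(N),$$
with constants independent of $t$.

So no chain length that depends only on $N$, however fast it grows, saves more than a constant factor in the worst case. By Corollary 4.3, the same hard datasets become much easier when one new symbol is put in front of each sentence.

### 5.3 The chain length at which CoT helps

**Corollary 5.3.** Fix $N$. For all sufficiently large $R$:

1. $P(N,R,t)=\Theta(N)$ if $t\le c(\log R)^{1/4}/N$.
2. $P(N,R,t)=O(\log N)$ if $t\ge2\lceil\log(R+1)\rceil$.

Without CoT, the role of the run can be described more precisely.

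**Corollary 5.4.** We have
$$c\min\Big\{N,\ \frac{N^{1/4}}{\log N}+(\log R)^{1/3}\Big\}\le P(N,R,0)\le C\min\big\{N,\ \sqrt{N\log N}+\log R\big\}.$$
If the transformers are restricted to $h$ active heads, where $C\log N\le h\le(\log N)^{O(1)}$, then the optimal number of parameters is $\min\{N,\sqrt N+\log R\}$ up to factors polylogarithmic in $N$.

In particular, with a beginning symbol, the worst case requires polynomially many parameters without CoT and logarithmically many with CoT. The proof of Theorem 5.1(1) applies unchanged when such a symbol is added.

## 6 Conclusion

We studied memorization by transformers with real parameters on sentences of arbitrary length. In the model of Yu et al., $\Theta(N)$ parameters are needed for every bounded chain length. The cause is the opening run. Its cost disappears if we add a beginning symbol or allow a chain of length logarithmic in the run. The rest of the sentence can be arbitrarily long at no cost in size.

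**Limitation and future work.** The bound in Corollary 5.2 is tight up to a constant, and the second bound in Corollary 5.4 is tight up to logarithmic factors. The other bounds have polynomial gaps. In particular, we have not shown that the rate $N/t$ is optimal, and the exponent of $\log R$ in Corollary 5.3 is only located between $1/4$ and $1$. These gaps come from the known bounds for systems of exponential equations, which also leave a gap in the VC dimension of sigmoid networks. The magnitude and precision of our weights grow with the sentence length, so the constructions concern expressive power and not training. We do not treat position encoding or LayerNorm.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- P. Barceló, A. Kozachinskiy, A. W. Lin, V. Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.
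- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- G. Feng et al. Towards revealing the mystery behind chain of thought: a theoretical perspective. NeurIPS, 2023.
- A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.
- A. Giannou et al. Looped transformers as programmable computers. ICML, 2023.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
- T. Kajitsuka, I. Sato. On the optimal memorization capacity of transformers. ICLR, 2025.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54, 1997.
- A. Kazemnejad et al. The impact of positional encoding on length generalization in transformers. NeurIPS, 2023.
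- A. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
- J. Kim, M. Kim, B. Mozafari. Provable memorization capacity of transformers. ICLR, 2023.
- W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.
- Y. Qiao, L. Yu, R. Qiu, X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.
- J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. Preprint, 2023.
- H. Siegelmann, E. Sontag. Analog computation via neural networks. *Theor. Comput. Sci.* 131, 1994.
- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation* 9, 1997.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 1986.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
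- C. Yang, N. Srebro, Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.
- L. Yu, X.-S. Gao, L. Zhang. Analyzing the power of chain of thought through memorization capabilities. NeurIPS, 2025.

## A Preliminary results

### A.1 Programs on a finite set of sentences

Fix a finite set $\mathcal X$ of sentences that is closed under nonempty prefixes. A *feature* is a function $\mathcal X\to\mathbb R$. Its value at position $j$ of a sentence is its value on the prefix of length $j$. By causality, a hidden layer maps a tuple of features to a tuple of features, and this map is continuous.

An operation on features is *available* if its result on the given features is a limit of results of $O(1)$ hidden layers. These layers must have width $O(1)$ and one head, and must preserve the other features. A *program* is a sequence of available operations that stores $O(1)$ features at a time. It starts from features that depend only on the current symbol, including the constant $1$.

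**Lemma A.1.** The results of a program with $\ell$ operations can be approximated on $\mathcal X$, to any accuracy, by a transformer with depth $O(\ell)$, width $O(1)$ and one head per layer. A limit of results of programs of bounded length is itself an available operation.

*Proof.* Choose layers that approximate the last operation on its exact inputs. These layers are continuous, so sufficiently accurate inputs give almost the same result. Now approximate the preceding operation to that accuracy, and continue backwards. The second statement follows because the closure of a set in the finite-dimensional space of features is closed. ∎

The following operations are available. Here $\Lambda$ is a large real constant.

- **Affine maps and Relu.** The residual matrix copies the stored features and forms affine combinations. The feedforward part writes a Relu into a cleared coordinate.
- **Comparisons.** We have $1[u>0]=\lim_{\Lambda\to\infty}\big(\mathrm{Relu}(\Lambda u)-\mathrm{Relu}(\Lambda u-1)\big)$. This also gives weak inequalities and equality tests.
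- **Gates.** If $f$ takes values in $\{0,1\}$ and $\Lambda\ge\max|u|$, then
$$fu=\mathrm{Relu}(u-\Lambda(1-f))-\mathrm{Relu}(-u-\Lambda(1-f)).$$
- **Attention.** One head computes softmax attention with any stored query, key and value features. Scaling the scores and passing to the limit gives *hard attention*, which averages the values at the positions of largest score.

The first three need no active head.

### A.2 Arithmetic on the tail

At a tail position, let $r$ be the length of the opening run, and let $m\ge1$ be the number of tail positions up to and including the current one.

**Lemma A.2.** The following are available at tail positions, with result $0$ on the opening run:

1. the symbol of the run, and the numbers $r$ and $m$;
2. the sum of a feature over the tail positions so far;
3. $e^u$ and $uv$;
4. $\mathrm{quot}(u,w)=\min\{m,\lfloor u/w\rfloor\}$, wherever $u\ge0$ and $w>0$;
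5. $\{u\}$, wherever $0\le u<(m+1)^a$, for a fixed integer $a$.

*Proof.* Hard attention finds the largest and smallest symbol indices in the prefix. Comparing them gives a flag $f$ that is $0$ on the run and $1$ on the tail. Hard attention with score $-f_j$ returns the symbol of the run. All results below are gated by $f$.

**Step one: sums divided by $r$.** At position $i$, use scores $\Lambda(1-f_j)+u_if_j$ and values $f_jv_j$. The head returns
$$\frac{e^{u_i}\sum_{j\in\mathrm{tail}}v_j}{re^\Lambda+me^{u_i}} .$$
Multiply by $e^\Lambda$ and let $\Lambda\to\infty$. This makes
$$A(u,v)=r^{-1}e^{u}\sum_{j\in\mathrm{tail}}v_j$$
available.

**Step two: the first tail position.** The feature $A(0,1)=m/r$ is strictly increasing along the tail. Hard attention with score $\Lambda f_j-A(0,1)_j$, for large $\Lambda$, returns its least value on the tail. An equality test then gives the flag $\varphi$ of the first tail position.

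**Step three: multiplication by $r$.** Use scores $\Lambda\varphi_j+u_i(1-f_j)$ and values $1-f_j$. At a tail position the head returns
$$\frac{re^{u_i}}{e^\Lambda+re^{u_i}+m-1}.$$
Gate by $f$, multiply by $e^\Lambda$, and let $\Lambda\to\infty$ to obtain $re^u$. Taking $u=0$ gives $r$. We also obtain $ru=\lim_{\varepsilon\to0}(re^{\varepsilon u}-r)/\varepsilon$.

Tail sums are now $rA(0,v)$, and $m$ is the tail sum of $1$. Moreover, $e^u=rA(u,\varphi)$ and
$$uv=\lim_{\varepsilon\to0}\varepsilon^{-2}\big(e^{\varepsilon(u+v)}-e^{\varepsilon u}-e^{\varepsilon v}+1\big).$$
This proves 1–3.

**Step four: quotients.** Give each position $j$ the key $(m_j,m_j^2)$, where $m_j=0$ on the run. For a small $\eta>0$, put $u'=u-(\frac12-\eta)w$. Use hard attention with value $m_j$ and score
$$2u'w\,m_j-w^2m_j^2 .$$
It selects the element of $\{0,\dots,m\}$ nearest to $u/w-\frac12+\eta$. Since $\mathcal X$ is finite, we can choose $\eta$ so that $\{u/w\}+\eta<1$ wherever $w>0$. The nearest element is then unique and equals $\min\{m,\lfloor u/w\rfloor\}$. This proves 4.

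For 5, let $k=a-1,\dots,0$ in turn, and replace $u$ by $u-(m+1)^k\,\mathrm{quot}(u,(m+1)^k)$. Before step $k$ we have $u<(m+1)^{k+1}$, so the quotient is not truncated. The final value is $\{u\}$. ∎

Where a condition in 4 or 5 fails, the program returns some finite value. Such values will not be used.

## B Proofs of results in Section 4

We repeatedly use the following fact. If $\alpha,\beta$ are independent and uniform in $[0,1)$, then the variables $\{\alpha j+\beta\}$, for $j\in\mathbb Z$, are uniform and pairwise independent. Indeed, for $i\ne j$, the map $(\alpha,\beta)\mapsto(\alpha i+\beta,\alpha j+\beta)$ is a surjective endomorphism of the torus, so it preserves the uniform measure.

### B.1 A hash function for all lengths

Identify a tail with the sequence $z_1,z_2,\dots$ of its symbol indices, extended by zeros. Define
$$g(j)=\{\alpha j+\beta\},\qquad c_j=\min\Big\{j,\Big\lfloor\frac1{8Tg(j)}\Big\rfloor\Big\}^2,\qquad \Sigma(z)=\sum_jc_jz_j .$$
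Almost surely, $g(j)>0$ for all $j$. With a second independent pair $\alpha',\beta'$, put
$$\mathrm{bit}(z)=1\big[\{\alpha'\Sigma(z)+\beta'\}\ge\tfrac12\big].$$

**Lemma B.1.** For any two distinct tails $z,z'$, of any lengths,
$$\Pr[\mathrm{bit}(z)\ne\mathrm{bit}(z')]\ge\frac1{64T}.$$
A program of length $O(1)$ computes $\mathrm{bit}(z)$ at the last position of the sentence, and at all following positions as long as only spare symbols are appended.

*Proof.* Let $d=z-z'$. Let $J$ be the support of $d$, and put $s=|J|\ge1$. Let $J^+$ consist of the $\lceil s/2\rceil$ largest elements of $J$. Every $j\in J^+$ satisfies $j>s/2$.

For $j\in J^+$, let $\mathcal E_j$ be the event that
$$g(j)\le\frac1{8Ts},\qquad g(i)\ge\frac1{4s}\ \text{ for all } i\in J\setminus\{j\},\qquad\sum_{i\in J\setminus\{j\}}g(i)^{-2}\le16s^2 .$$
Condition on the first inequality. Each other $g(i)$ is still uniform, so the second condition fails with probability at most $1/4$. Also,
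$$\mathbb E\sum_{i\in J\setminus\{j\}}g(i)^{-2}\,1\Big[g(i)\ge\frac1{4s}\Big]\le4s^2 .$$
By Markov's inequality, this truncated sum exceeds $16s^2$ with probability at most $1/4$. Hence $\Pr[\mathcal E_j]\ge1/(16Ts)$.

On $\mathcal E_j$, the index $j$ is the only element of $J$ with $g(j)<1/(4s)$. So the events are disjoint, and their union has probability at least $1/(32T)$.

On $\mathcal E_j$ we also have $|d_j|c_j\ge\min\{j,s\}^2>s^2/4$, whereas
$$\sum_{i\in J\setminus\{j\}}|d_i|c_i\le T\cdot\frac{16s^2}{64T^2}\le\frac{s^2}4 .$$
Thus $\Sigma(z)\ne\Sigma(z')$. These are distinct integers, so the two bits differ with conditional probability $1/2$. This proves the probability bound.

For the program, the $j$-th tail position has $m=j$ and $\alpha j+\beta<j+1$. By Lemma A.2, it can compute $g(j)$ and $c_j=\mathrm{quot}(1,8Tg(j))^2$. A tail sum gives $\Sigma(z)$, where spare symbols are given the value $z_j=0$. Finally,
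$$\alpha'\Sigma(z)+\beta'<Tm^3+1\le(m+1)^{3+\lceil\log T\rceil},$$
so Lemma A.2(5) gives the required fractional part. ∎

Take $\lceil128T\ln N\rceil$ independent copies of this bit. Two distinct tails agree on all of them with probability at most $N^{-2}$. By a union bound, we can fix the seeds so that all distinct tails in $S$ receive distinct bit strings. Call this string the *tail hash*. A program of length $O(\log N)$ accumulates it in one integer.

### B.2 Shifting the digits of a real number

For $u\in[0,1)$, the $k$-th binary digit is $b_k=\lfloor2\{2^{k-1}u\}\rfloor$. A *shift* of $u$ by $k$ digits computes $\{2^ku\}$. We encode the digits $0,1$ by the two spare symbols.

**Lemma B.2.** A shift can be carried out in either of two ways.

1. *By layers.* A program of length $O(k)$, with no active heads, computes $b_i$ and $\{2^iu\}$ for $i=1,\dots,k$ in turn.
2. *By the chain.* Suppose that a stage of the chain starts after a fixed number of intermediate symbols and writes $b_1,b_2,\dots$. Suppose that $u$ is available, with the same value, from the position just before the stage through all later intermediate symbols. A program of length $O(1)$ computes the number $k$ of digits written, the value $\{2^ku\}$ and the next digit. If the stage has a fixed length, its final shifted value remains available at later intermediate symbols.

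*Proof.* For 1, iterate $\{2v\}=2v-1[v\ge\frac12]$.

For 2, the number of spare symbols so far is a tail sum. Comparisons with the fixed limits of the stage give a flag for its positions, and $k$ is the tail sum of that flag. At the $i$-th position of the stage, an exponential and a gate compute $b_i2^{-i}$. Set this feature to zero elsewhere. One more tail sum gives
$$\{2^ku\}=2^k\Big(u-\sum_{i\le k}b_i2^{-i}\Big).$$
The next digit is $1[\{2^ku\}\ge\frac12]$. After the stage, neither $k$ nor the sum changes. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

The proof has five parts.

**Part one: the bound $O(N)$.** The run symbol, the run length and the tail hash together determine a sentence of $S$. Combine them into one integer by an affine map, with the run length as the most significant part. The label index is a step function of this integer with at most $N$ steps. It is computed by $O(N)$ comparisons and additions, without further attention.

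**Part two: short names.** Choose $\alpha,\beta\in[0,1)$ so that the first $\lceil2\log N\rceil$ digits of $\{\alpha r+\beta\}$ are distinct for the distinct run lengths $r$ in $S$. Such a choice exists by pairwise independence and a union bound. Call these digits the *run hash*.

Let $\rho=\lceil\log(R+1)\rceil$. Then $u=(\alpha r+\beta)/2^\rho$ lies in $[0,1)$, and $\{2^\rho u\}=\{\alpha r+\beta\}$. So the run hash is computed by one shift of $\rho$ digits, followed by $O(\log N)$ operations. Call this the *first shift*.

Combine the run symbol, run hash and tail hash into a positive integer $\mathrm{name}(x)$. Names are distinct on $S$. There is an integer $\lambda=\Theta(\log N)$ such that $T\,\mathrm{name}(x)+T\le2^\lambda$ for all sentences of $S$.

**Part three: storing and finding the labels.** The *record* of $(x,\gamma_y)\in S$ is the integer $T\,\mathrm{name}(x)+y-1$. Sort the sentences by name, and divide them into at most $\lceil N/b\rceil$ consecutive groups of at most $b$ sentences. For a group with records $e_1,e_2,\dots$, define
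$$w=\sum_{i\ge1}e_i\,2^{-\lambda(i+1)}\in[0,1).$$
The number $w$ of the group containing $x$ is a step function of $\mathrm{name}(x)$. It is computed by $O(1+N/b)$ operations without attention.

Now shift $w$; call this the *second shift*. After $i\lambda$ digits, where $1\le i\le b$, put
$$v=2^\lambda\{2^{i\lambda}w\}-T\,\mathrm{name}(x).$$
We have $\lfloor2^\lambda\{2^{i\lambda}w\}\rfloor=e_i$, with missing records taken to be zero. Therefore $0\le v<T$ holds exactly when $e_i$ is the record of $x$. In that case the label index is $\lfloor v\rfloor+1$, which is computed by $T$ comparisons.

There are two ways to carry out this search.

- *By layers.* Perform all $b$ tests and add up their gated results. This takes $O(b\lambda)$ operations without attention. With $b=\lceil\sqrt{N/\lambda}\rceil$, Part three takes $O(\sqrt{N\log N})$ operations.
- *By the chain.* Write the digits of $w$. After $k$ digits, perform the test if $k>0$ and $k=\lambda\,\mathrm{quot}(k,\lambda)$. Since $k\le m$, this condition says that $k$ is a positive multiple of $\lambda$. At the first successful test, write the label. This takes at most $b\lambda$ intermediate symbols, and Part three takes $O(1+N/b)$ operations.

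**Part four: choosing the method.** Without CoT, do both shifts by layers. The program has length $O(\sqrt{N\log N}+\log R)$. Only Lemma A.2(1) and the tail hash use attention, so there are $O(\log N)$ active heads. Together with Part one, this gives the bounds of Theorem 4.1.

Let $t\ge1$. If $t\ge2\rho$, do the first shift by the chain, using at most $t/2$ symbols. Otherwise do it by layers, at cost $O(1+\log R)$.

If $t\ge\max\{2\lambda,\sqrt{N\log N}\}$, do the second shift by the chain with $b=\lfloor t/(2\lambda)\rfloor$. This uses at most $t/2$ further symbols and $O(1+N\lambda/t)$ operations. Otherwise do it by layers. In that case $t=O(\sqrt{N\log N})$, so $\sqrt{N\log N}=O(G(N,t))$.

In both cases, everything except the first shift costs $O(G(N,t))$ operations. If neither shift uses the chain, or if we use Part one, write one spare symbol before the answer. Thus every chain contains a spare symbol. The program predicts $\gamma_0$ exactly when a spare symbol has occurred and the current symbol is not spare. By admissibility, this happens immediately after the answer and never on a prompt.

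**Part five: passing to a transformer.** The seeds and the records determine the intended chain of every sentence. Let $\mathcal X$ consist of all nonempty prefixes of the sentences extended by these chains and answers. It is finite and does not depend on the large and small constants of Appendix A, which we now choose.

Let the program output the indicator vector of the next intended symbol. By Lemma A.1, a transformer of the stated size approximates this vector within $1/4$ on $\mathcal X$. By induction on the generated symbols, it produces exactly the intended chains and answers. Its width is $O(1)$ and it has one head per layer, so its number of parameters is proportional to its depth. ∎

Corollary 4.3 is the case $R=1$, since $G(N,N)=O(\log N)$.

## C Proofs of results in Section 5

### C.1 Two bounds for exponential equations

We use the following published results in weakened forms.

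**Theorem C.1** (Karpinski and Macintyre, 1997; see Anthony and Bartlett, 1999, Theorem 8.14). Suppose that a binary function of $d$ real parameters and a real input vector is computed by an algorithm with at most $\tau$ operations. The operations are arithmetic operations, comparisons with branching, and at most $E\ge1$ evaluations of the exponential function. As the parameters vary, the function has at most
$$2^{O(dE(dE+\tau))}\,m^d$$
distinct restrictions to any $m$ inputs.

**Theorem C.2** (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Corollary 3.3). Consider finitely many polynomials of degree at most $3$ in $u_1,\dots,u_\kappa,e^{u_1},\dots,e^{u_E}$, where $E\le\kappa$. Their common zero set in $\mathbb R^\kappa$ has at most $2^{O(E^2+\kappa+E\log\kappa)}$ connected components.

### C.2 The opening run adds no computation

Consider sentences $\gamma_1^nz$ whose tail $z$ has a fixed length $\ell$, and put $s=\ell+t+1$. For a transformer with parameters $\theta$, let $\mathrm{acc}(\theta,n,z)=1$ if it answers $\gamma_1$ within budget $t$. Otherwise let $\mathrm{acc}(\theta,n,z)=0$.

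**Lemma C.3.** Fix an architecture with at most $P$ parameters, and a set of at most $h$ heads that may be active. Then $\mathrm{acc}$ is computed by an algorithm with $O(Ps^2)$ operations, of which $O(hs^2)$ are exponentials. The algorithm is defined for every real $n>0$.

*Proof.* In each layer, all rows of the opening run are equal and independent of $n$. This follows by induction, since attention averages equal values there; it is the observation behind Proposition 4.3 of Yu et al. We compute this row once.

At a later position, a head returns
$$\frac{ne^{\sigma_0}v_0+\sum_je^{\sigma_j}v_j}{ne^{\sigma_0}+\sum_je^{\sigma_j}} .$$
Here $\sigma_0,v_0$ are the score and value of the run, and $j$ ranges over the positions after the run, up to the current one. The denominator is positive for every real $n>0$.

At most $s$ positions follow the run before the budget is exhausted. Each requires $O(P)$ operations for its matrix products, Relus and prediction. Its attention requires $O(Ps)$ further operations, including $O(hs)$ exponentials. ∎

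There are at most $P^3$ architectures with at most $P$ parameters, and each has at most $2^P$ sets of active heads. Theorem C.1 therefore shows that, over all these transformers, $\mathrm{acc}$ has at most
$$2^{CP^2h^2s^4}\,m^P\tag{1}$$
distinct restrictions to any $m$ sentences of the above form.

**Lemma C.4.** For a fixed transformer and a fixed tail $z$, the set $\{n\in\mathbb R_{>0}:\mathrm{acc}(\theta,n,z)=1\}$ is a union of at most $B=2^{CPh^2s^4}$ intervals. Single points count as intervals.

*Proof.* There are at most $(T+1)^{s+1}$ sequences of predictions that give the answer $\gamma_1$ within the budget. Fix one of them. Introduce a variable for $n$ and for each quantity in the computation of Lemma C.3 along that sequence.

An arithmetic operation gives an equation of degree at most two. Division is written $yv=u$, which determines $y$ because the denominators are positive. An exponential gives an equation $y=e^u$. The relation $y=\mathrm{Relu}(u)$ is expressed, with two new variables, by
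$$y=a^2,\qquad u=a^2-b^2,\qquad ab=0 .$$
The condition $n>0$ and the prescribed predictions are inequalities. We express $u\ge0$ by $u=a^2$, and $u>0$ by $ua^2=1$, each with a new variable.

The system has $O(Ps^2)$ variables and $O(hs^2)$ exponentials. Its projection to the coordinate $n$ is exactly the set of values that produce the chosen predictions. Each connected component projects to an interval. By Theorem C.2, the logarithm of the number of components is
$$O\big(h^2s^4+Ps^2+hs^2\log(Ps)\big)=O(Ph^2s^4).$$
Summing over the sequences of predictions proves the lemma. ∎

### C.3 Proof of Theorem 5.1

**Part 1.** Take $N$ distinct sentences $\gamma_1\gamma_2u$ with $u\in\{\gamma_1,\gamma_2\}^{\lceil\log N\rceil}$. Each has an opening run of length one. All $2^N$ labelings by $\gamma_1,\gamma_2$ are admissible and must be memorized. By (1), with $s=O(t+\log N)$,
$$N\le CP^2h^2s^4+P\log N .$$
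The last term is absorbed into the first.

**Part 2.** The claim is immediate if $R<2M$. Otherwise let $R'=\lfloor R/(2M)\rfloor$, so that $R'\ge R/(4M)$. Divide the indices $1,\dots,MR'$ into $M$ groups of size $R'$.

Choose one index $i$ from each group, and form the language consisting of the pairs
$$(\gamma_1^{2i-1}\gamma_2,\ \gamma_1)\qquad\text{and}\qquad(\gamma_1^{2i}\gamma_2,\ \gamma_2)$$
for the chosen indices. This gives $(R')^M$ admissible languages. Each has $2M\le N$ sentences and opening runs of length at most $R$.

A transformer that memorizes one of them has $\mathrm{acc}=1$ at $n=2i-1$ and $\mathrm{acc}=0$ at $n=2i$, for every chosen $i$. For a fixed transformer, distinct indices with this property have their points $2i-1$ in distinct intervals of Lemma C.4. So there are at most $B$ such indices. Hence each restriction of $\mathrm{acc}$ to $n\in\{1,\dots,R\}$ is compatible with at most $B^M$ of our languages.

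By (1), with $s=t+2$,
$$(R')^M\le2^{CP^2h^2s^4}\,R^P\,B^M .$$
Take logarithms, divide by $M$, and use $P<M$. We obtain
$$\log R-\log(4M)\le\frac PM\log R+2CPh^2s^4,$$
which is the claim after changing the constant. ∎

### C.4 Proofs of the corollaries

**Corollary 5.2.** Suppose $P=P(N,R,t)<M$. Apply Theorem 5.1(2) with $h=P$ and $1-P/M\ge1/M$. This gives
$$\log R\le M\log(4M)+CMP^3(t+1)^4=O\big(N^4(t+1)^4\big),$$
contrary to the hypothesis when its constant is large enough. The upper bound $O(N)$ follows from Theorems 4.1 and 4.2. ∎

**Corollary 5.3.** Part 1 follows from Corollary 5.2 and the $O(N)$ upper bound. In Part 2, we have $t\ge N$ for large $R$. Then $G(N,t)=O(\log N)$, and Theorem 4.2 applies. ∎

**Corollary 5.4.** The upper bounds are those of Theorem 4.1, which uses $O(\log N)$ active heads. For the lower bounds, there is nothing to prove if $P>M/2$. Otherwise, Theorem 5.1 with $t=0$ gives
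$$\sqrt N\le CPh\log^2N,\qquad\log R\le2\log(4M)+CPh^2 .$$
For polylogarithmic $h$, these imply $\sqrt N+\log R\le P(\log N)^{O(1)}$.

For $h=P$, the first inequality gives $P\ge cN^{1/4}/\log N$. In particular, $\log(4M)=O(P^3)$, so the second inequality gives $\log R=O(P^3)$. Combining the two bounds proves the corollary. ∎
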